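\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{A method for random eigenvalue minimization\\ that accelerates with the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the second-order behavior of the largest eigenvalue $f(y)$ of a linear combination $\sum_jy_jA_j$ of $m$ random symmetric $(n\times n)$-matrices. With high probability, for all $x\ne0$ and $y$ at once, $f(y)$ equals the largest eigenvalue of the compression of this matrix to the leading eigenvectors at $x$, plus $1+o(1)$ times an explicit Bregman distance. The error is multiplicative. The formula therefore holds at arbitrarily small scales, including around the points where $f$ is not differentiable.

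We deduce a method that minimizes $f$ up to a relative accuracy $\epsilon$ in $O(1+\ln(1/\epsilon)/\ln n)$ iterations. Any accuracy that is polynomial in $1/n$ is thus reached in a bounded number of iterations. The starting point is arbitrary, and the convex feasible set may be chosen after the matrices are revealed. The result holds for Gaussian matrices when $m\le n^{1-\gamma}$, for any fixed $\gamma>0$, and has versions for sparse and non-Gaussian matrices. For the Gaussian orthogonal ensemble with $m\le n^{1/2-\gamma}$, an iteration uses only $O(\sqrt m\ln n)$ eigenvectors.
\end{abstract}

\section{Introduction}

Minimizing the largest eigenvalue $f(x)$ of a combination $\sum_{j=1}^mx_jA_j$ of symmetric $(n\times n)$-matrices is a basic problem of large-scale convex optimization. Smoothing techniques solve it over the simplex in $O(\sqrt{\ln m\ln n}/\epsilon)$ iterations \cite{Nes}. Cutting-plane methods need about $m\ln(1/\epsilon)$ iterations \cite{LSW}, and standard interior-point methods about $\sqrt n\ln(1/\epsilon)$. Even for diagonal matrices, deterministic methods based on matrix-vector products need about $\epsilon^{-2/3}$ of them in the worst case when the dimensions are large \cite{KS,KOS}.

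Random instances behave very differently. Baes and B\"urgisser \cite{BB} equipped smoothing techniques with local estimates of the Lipschitz constant of the gradient, and tested them on $m=100$ random matrices with a common sparsity pattern. Their worst-case bound exceeds $18{,}000$ iterations. They observed on average $4{,}918$ iterations for $n=100$, then $18$ for $n=200$, and $13$ for every tested size from $800$ to $12{,}800$. These figures raise two questions. What is the local Lipschitz constant of a random eigenvalue problem? Do such problems really become easier as they grow?

At low accuracy there is a simple answer. By Milman's form of Dvoretzky's theorem \cite{Mil}, for suitably normalized Gaussian matrices and $m\ll n$, the function $f(x)$ is uniformly close to $2\|x\|$, which is smooth away from the origin. However, this says nothing below the approximation error. At finer scales $f$ is not differentiable, and minimization tends to drive the leading eigenvalues together \cite{Pat}.

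We answer both questions at every accuracy. Let $f_E(y)$ be the largest eigenvalue of the compression of $\sum_jy_jA_j$ to the span $E$ of the leading eigenvectors at $x$. We show that, with high probability,
\[
f(y)=f_E(y)+(1\pm n^{-c})\cdot2\Big(\|y\|-\frac{\langle x,y\rangle}{\|x\|}\Big)\qquad\text{for all }x\ne0\text{ and all }y .
\]
All the nonsmoothness of $f$ is thus carried by a smaller matrix, and the upper and lower curvatures of the remainder almost coincide. Minimizing the right-hand side repeatedly gives a method whose error bound is divided by a power of $n$ at each step. The formula does not involve the feasible set, so one draw of the matrices serves for all convex constraints and all additional convex costs. No strict complementarity or nondegeneracy is needed.

The model $f_E$ comes from the spectral bundle method of Helmberg and Rendl \cite{HR} and from Oustry's second-order bundle method \cite{Ous}. The closest earlier result we know is due to Ding and Grimmer \cite{DG}. They show that such models are quadratically accurate, with a constant governed by the inverse of an eigenvalue gap, and deduce eventual linear convergence under strict complementarity. In our setting that inverse gap is a power of $n$. Recent linear rates for primal-dual methods \cite{Jia,DY} also depend on the instance. The rank and stability of the optimizer of a random semidefinite program with unit diagonal are studied in \cite{Rank}. For smooth empirical risks, rates that improve with the sample size are known from statistical preconditioning \cite{SSZ}. We know of no earlier global rate of this kind for eigenvalue optimization.

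Our results are asymptotic, and we have not optimized the exponents. They concern centered matrices and a method different from that of \cite{BB}, so they do not predict the figures quoted above.

Section 2 presents the method and a deterministic criterion for the displayed formula. Section 3 establishes the criterion for random matrices and bounds the number of eigenvectors. The three longer proofs are in the appendices.

\section{A method based on leading eigenspaces}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\hat x:=x/\|x\|$. A scalar added to a matrix stands for that multiple of the identity. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{General algorithm}

Let $m\ge2$, let $A_1,\dots,A_m$ be real symmetric $(n\times n)$-matrices, and put $A(x):=\sum_jx_jA_j$. We consider the problem
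\begin{equation}\label{eq:problem}
F^*=\min_{x\in Q}\big\{F(x):=f(x)+h(x)\big\},\qquad f(x):=\lmax(A(x)),
\end{equation}
where $Q\subset\R^m\setminus\{0\}$ is compact and convex, and $h$ is continuous and convex on $Q$. We write $x^*$ for a minimizer. The problem studied in \cite{BB} has $h=0$ and $Q$ equal to the probability simplex $\Delta_m$.

For $x\neq0$ and $\theta>0$, let $E_\theta(x)$ be the span of the eigenvectors of $A(\hat x)$ with eigenvalue at least $2-\theta$. For a nonzero subspace $E$, define
\[
f_E(y):=\max_{u\in E,\ \|u\|=1}u^TA(y)u,\qquad
V_x(y):=2\big(\|y\|-\langle\hat x,y\rangle\big).
\]
The function $V_x$ is the Bregman distance generated by $2\|\cdot\|$. For $y\ne0$, we have $V_x(y)=\|y\|\,\|\hat y-\hat x\|^2$. We say that \emph{Inequality $(\I_{\theta,\rho})$ holds} if, for all $x\ne0$ and all $y\in\R^m$, the space $E_\theta(x)$ is nonzero and
\begin{equation}\tag{$\I_{\theta,\rho}$}
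(1-\rho)V_x(y)\ \le\ f(y)-f_{E_\theta(x)}(y)\ \le\ (1+\rho)V_x(y).
\end{equation}

\begin{algorithm}[h]
\caption{Leading eigenspace method}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\theta>0$, $\rho>0$, $T\ge1$, and $x_0\in Q$.
\FOR{$0\le t\le T-1$}
\STATE Compute a matrix $U$ whose columns are an orthonormal basis of $E_\theta(x_t)$.
\STATE Set $B_j=U^TA_jU$ for $1\le j\le m$.
\STATE Let $x_{t+1}$ minimize $\Psi_t(y):=\lmax\big(\sum_jy_jB_j\big)+(1+\rho)V_{x_t}(y)+h(y)$ over $Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given $(\I_{\theta,\rho})$, the analysis of Algorithm \ref{alg} follows the usual argument for relatively smooth and relatively strongly convex functions \cite{LFN}.

\begin{thm}\label{thm:rate}
If $(\I_{\theta,\rho})$ holds, then for every $Q$, $h$, $x_0$, and $T\ge1$,
\[
F(x_T)-F^*+V_{x_T}(x^*)\le4\,(2\rho)^T\|x^*\| .
\]
\end{thm}

\begin{proof}
Inequality $(\I_{\theta,\rho})$ gives $F\le\Psi_t\le F+2\rho V_{x_t}$. The function $\Psi_t-2(1+\rho)\|\cdot\|$ is convex, and the norm is differentiable at $x_{t+1}$. The optimality of $x_{t+1}$ therefore implies
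\[
\Psi_t(y)\ge\Psi_t(x_{t+1})+(1+\rho)V_{x_{t+1}}(y)\qquad\forall\,y\in Q .
\]
With $y=x^*$ we obtain $F(x_{t+1})-F^*+V_{x_{t+1}}(x^*)\le2\rho V_{x_t}(x^*)$. We iterate this bound and use $V_{x_0}(x^*)\le4\|x^*\|$.
\end{proof}

Errors in Step 5 do not accumulate. Suppose that $x_{t+1}$ minimizes $\Psi_t$ only up to $\epsilon_0$, and that $\|x\|\ge r$ on $Q$. By the last display, the exact minimizer $x^+$ satisfies $\|\hat x_{t+1}-\hat x^+\|^2\le\epsilon_0/r$. Hence
\begin{equation}\label{eq:inexact}
\begin{aligned}
F(x_{t+1})-F^*&\le2\rho V_{x_t}(x^*)+\epsilon_0,\\
V_{x_{t+1}}(x^*)&\le4\rho V_{x_t}(x^*)+2\epsilon_0\|x^*\|/r .
\end{aligned}
\end{equation}

\subsection{From additive to multiplicative errors}

Random matrix theory supplies estimates with additive errors, whereas $(\I_{\theta,\rho})$ must hold for $y$ arbitrarily close to $x$. The next lemma converts the first kind of estimate into the second. We write $M_E$ for the compression of a symmetric matrix $M$ to a subspace $E$.

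\begin{lem}\label{lem:exact}
Let $S\succeq0$ and $D$ be symmetric, and let $L,\theta,t_1>0$ satisfy
\begin{equation}\label{eq:lmi}
S+Lt^2-tD\succeq0\quad\text{for all }|t|\le t_1,\qquad 16\lambda_{\min}(S)\le\theta\le Lt_1^2 .
\end{equation}
Let $E$ be the span of the eigenvectors of $S$ with eigenvalue at most $\theta$. Then, for $|s|\le t_1/4$ and $0\le\eta\le1/4$,
\[
\lmax\big(sD-(1-\eta)S\big)\le\lmax\big((sD-S)_E\big)+\eta\theta+21Ls^2 .
\]
\end{lem}

\begin{proof}
Put $w:=\lmax((sD-S)_E)$. Write a unit vector as $u+v$ with $u\in E$ and $v\perp E$, and set $g:=v^TSv\ge\theta\|v\|^2$.

We test (\ref{eq:lmi}) with $t=-s$ on an eigenvector for $\lambda_{\min}(S)$. This gives $w\ge-2\lambda_{\min}(S)-Ls^2\ge-\theta/8-Ls^2$. Therefore
\[
u^T(sD-(1-\eta)S)u\le w(1-\|v\|^2)+\eta\theta\le w+\eta\theta+g/8+Ls^2 .
\]
The choice $t=4s$ gives $s\,v^TDv\le g/4+4Ls^2$. The choices $t=\pm\sqrt{\theta/L}$ give $\pm D\preceq M:=\sqrt{L/\theta}\,(S+\theta)$, so that
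\[
2|s\,u^TDv|\le2|s|\sqrt{u^TMu\cdot v^TMv}\le4|s|\sqrt{Lg}\le g/4+16Ls^2 .
\]
The only remaining term of the quadratic form is $-(1-\eta)g\le-3g/4$. It absorbs the three multiples of $g$.
\end{proof}

The lemma applies to arbitrary matrices. Suppose that $f(y)\le f(x)+\langle p,y-x\rangle+L\|y-x\|^2+\delta$ for all $y$, as for the inexact oracles of \cite{DGN}. Take $S=f(x)+\delta-A(x)$ and $D=A(d)-\langle p,d\rangle$ for a unit vector $d$. We obtain $f(y)\le f_E(y)+21L\|y-x\|^2$, where $E$ corresponds to the eigenvalues of $A(x)$ within $15\delta$ of the largest. The additive error has disappeared.

The constant $1\pm\rho$ and the lower bound need more. Indeed, diagonal matrices can make $f$ close to $2\|\cdot\|$, and then $f=f_E$ near $x$. We use the following two conditions, where $0<\delta<\kappa^2$.
\begin{enumerate}
\item[(H1)] For all $y\in\R^m$, we have $\big|f(y)-2\|y\|\big|\le\delta\|y\|$.
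\item[(H2)] For all orthonormal $x,d\in\R^m$, the matrices $X=A(x)$ and $D=A(d)$ satisfy
\[
\kappa^{-2}(2-X)+D(2+\kappa^2-X)^{-1}D\succeq1-3\kappa .
\]
\end{enumerate}
Condition (H1) bounds the total curvature of $f$ at a coarse scale. Condition (H2) says that the eigenvalues far from the top already produce almost all of it. Little curvature is then left for the eigenvalues near the top, and Lemma \ref{lem:exact} applies to them with a small $L$. Appendix \ref{app:det} carries out this argument.

\begin{thm}\label{thm:det}
There are absolute constants $\kappa_0,C_0>0$ with the following property. If (H1) and (H2) hold with $\kappa\le\kappa_0$ and $\delta\le\kappa^{10}/32$, then $(\I_{\theta,\rho})$ holds with $\theta=\kappa^{10}$ and $\rho=C_0\kappa$.
\end{thm}

\section{An application to large random instances}

\subsection{Problem description}

We assume that the entries $(A_j)_{ab}$, for $1\le j\le m$ and $a\le b$, are independent and centered. For a parameter $\nu$, which plays the role of the number of nonzero entries in a row, we require
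\begin{equation}\label{eq:rows}
\Big|\sum_{b=1}^n\E(A_j)_{ab}^2-1\Big|\le\nu^{-1/4}\qquad\forall\,j,a .
\end{equation}
We fix $0<\gamma<1/4$, assume that $\nu\ge(\ln n)^{7/\gamma}$, and consider two settings.

\medskip\noindent\textbf{Setting 1 (Gaussian entries).} The entries are Gaussian with variances at most $1/\nu$, and $2\le m\le\nu^{1-\gamma}$.

\medskip\noindent\textbf{Setting 2 (arbitrary bounded entries).} The entries are at most $\nu^{-1/2}$ in absolute value, and $2\le m\le\nu^{1/4-\gamma}$.

\medskip
Variances may vanish. In particular, the matrices may share any nearly regular sparsity pattern. For a random pattern of density $1/10$, the density used in \cite{BB}, Condition (\ref{eq:rows}) holds with high probability with $\nu$ proportional to $n$. Known unequal scales of the matrices are absorbed by a linear change of variables, since $Q$ and $h$ are arbitrary.

\subsection{Applying the method}

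The following theorem is our main result. Its proof is in Appendix \ref{app:random}.

\begin{thm}\label{thm:main}
Consider either setting, and let $n$ be sufficiently large. With probability at least $1-n^{-m}$, Inequality $(\I_{\theta,\rho})$ holds with
\[
\theta=\nu^{-\gamma/3},\qquad\rho=\nu^{-\gamma/40},
\]
Condition (H1) holds with $\delta=\theta/32$, and $\dim E_\theta(x)\le Cn\nu^{-\gamma/4}$ for all $x\ne0$.
\end{thm}

\begin{cor}\label{cor:main}
On the event of Theorem \ref{thm:main}, the following holds for all $Q$, $h$, $x_0\in Q$, and $0<\epsilon<1$ simultaneously. After
\[
T=\left\lceil\frac{50\ln(4/\epsilon)}{\gamma\ln\nu}\right\rceil
\]
iterations, Algorithm \ref{alg} satisfies $F(x_T)-F^*\le\epsilon f(x^*)$ and $\|\hat x_T-\hat x^*\|^2\le\epsilon$.
\end{cor}

\begin{proof}
For large $n$ we have $2\rho\le\nu^{-\gamma/50}$, and (H1) gives $f(x^*)\ge\|x^*\|$. Now apply Theorem \ref{thm:rate}.
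\end{proof}

When $\nu$ is proportional to $n$, the relative accuracy $n^{-K}$ is thus reached in $O(1+K/\gamma)$ iterations.

\subsection{The number of eigenvectors}

A matrix of the Gaussian orthogonal ensemble (GOE) has independent centered Gaussian entries, with variance $1/n$ above the diagonal and $2/n$ on it. For this ensemble, far fewer eigenvectors suffice. We prove this in Appendix \ref{app:goe}.

\begin{thm}\label{thm:goe}
Let $A_1,\dots,A_m$ be independent GOE matrices with $2\le m\le n^{1-\gamma}$, and let $n$ be sufficiently large in terms of $\gamma$. Let $n^{-\gamma/100}\le\rho\le1$, and set
\[
\theta:=\max\Big\{\Big(\frac{m\ln^2n}{n^2}\Big)^{1/3},\ \frac{C_1m\ln n}{\rho n}\Big\},
\]
where $C_1$ is a sufficiently large absolute constant. With probability at least $1-2n^{-m}$, Inequality $(\I_{\theta,\rho})$ holds and
\[
\dim E_\theta(x)\le C\Big(\sqrt m\,\ln n+\frac{(m\ln n/\rho)^{3/2}}{\sqrt n}\Big)\qquad\forall\,x\ne0 .
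\]
\end{thm}

For constant $\rho$ and $m\ge\sqrt n$, this bound is optimal up to logarithmic factors, as the next proposition shows. The proposition also shows that a constant fraction of all eigenvectors is needed when $m=n$.

\begin{prop}
Let $A_1,\dots,A_m$ be independent GOE matrices with $\sqrt n\le m\le n$, and let $x=e_1$. With probability tending to one, the following holds for every $k\le cm^{3/2}/\sqrt n$. If $E$ is spanned by the $k$ leading eigenvectors of $A(x)$, then $f(y)>f_E(y)+2V_x(y)$ for some $y$.
\end{prop}

\begin{proof}
As $f_E$ increases with $E$, we may take $k=\lfloor cm^{3/2}/\sqrt n\rfloor$. Let $\lambda_1>\dots>\lambda_n$ and $u_1,\dots,u_n$ be the eigenvalues and eigenvectors of $A_1$. For a unit vector $d\perp x$, second-order perturbation theory gives, as $s\to0$,
\[
f(x+sd)-f_E(x+sd)=s^2\sum_{i>k}\frac{(u_1^TA(d)u_i)^2}{\lambda_1-\lambda_i}+o(s^2),
\]
while $V_x(x+sd)=s^2+o(s^2)$. The maximum of $n(u_1^TA(d)u_{k+1})^2$ over $d$ has the law $\chi^2_{m-1}$, so it exceeds $m/2$ with probability tending to one.

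By \cite[Theorem 2.2]{EYY}, with probability tending to one, every eigenvalue lies within $n^{-2/3+o(1)}$ of the corresponding quantile of the semicircle law. Since $k$ is at least of order $n^{1/4}$, this gives $\lambda_1-\lambda_{k+1}\le C(k/n)^{2/3}\le m/(6n)$ for small $c$. The term $i=k+1$ is then at least $3$.
\end{proof}

For $m<\sqrt n$, the term $\sqrt m$ in Theorem \ref{thm:goe} has the order of Pataki's rank bound \cite{Pat}. We do not prove that it is necessary.

Let us finally count operations for GOE matrices with $m\le n^{1/2-\gamma}$, $Q=\Delta_m$, $h=0$, and $\epsilon=n^{-K}$ for a fixed $K\geq 1$. With $\rho=n^{-\gamma/100}$, the matrices $B_j$ have size $k=O(\sqrt m\ln n)$, which is below $n^{1/4}$. Step 4 takes $mn^{2+o(1)}$ operations by fast rectangular matrix multiplication \cite{Cop}. By (\ref{eq:inexact}), a polynomially small error suffices in Step 5. The ellipsoid method achieves it in $m^4(\ln n)^{O(1)}=o(n^2)$ operations. The whole problem is thus solved with $O(K/\gamma)$ eigendecompositions of size $n$ and $mn^{2+o(1)}$ further operations, which is almost the cost of reading the data.

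\appendix

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

We may assume that $\|x\|=1$, and that $y$ lies in the span of $x$ and a unit vector $d\perp x$ with $\langle d,y\rangle\ge0$. The claim is positively homogeneous in $y$. Put
\[
X:=A(x),\quad D:=A(d),\quad S:=2+\delta-X,\quad E:=E_\theta(x),\quad t_1:=\kappa^4 .
\]
By (H1), we have $S\succeq0$, $\lambda_{\min}(S)\le2\delta$, and $\|D\|\le3$. The space $E$ corresponds to the eigenvalues of $S$ in $[0,\theta+\delta]$, so it is nonzero. Moreover, $f(x+td)\le(2+\delta)(1+t^2/2)$, whence
\begin{equation}\label{eq:global}
S+(1+\delta)t^2-tD\succeq0\qquad\forall\,t\in\R .
\end{equation}
Optimizing over $t$, we get
\begin{equation}\label{eq:diag}
|u^TDu|\le3\sqrt{u^TSu}\qquad\text{for }\|u\|=1 .
\end{equation}

\medskip\noindent\textbf{Step 1: large angles.} Let $y=x\cos\varphi+d\sin\varphi$ with $0\le\varphi\le\pi$. By (\ref{eq:diag}), every unit vector $u\in E$ satisfies
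\begin{equation}\label{eq:coarse}
|u^TA(y)u-2\cos\varphi|\le C(\theta+\varphi\sqrt\theta).
\end{equation}
Also $|f(y)-2|\le\delta$ and $V_x(y)=2-2\cos\varphi\ge c\varphi^2$. Since $\sqrt\theta=\kappa t_1$, the claim follows for $\varphi\ge t_1/8$. It remains to treat $y=x+sd$ with $0\le s\le t_1/4$.

\medskip\noindent\textbf{Step 2: the far eigenvalues.} Let $N\supseteq E$ correspond to the eigenvalues of $S$ in $[0,\kappa^3]$. With respect to $N\oplus N^\perp$, write
\[
S=\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix},\qquad D=\begin{pmatrix}D_1&B^T\\B&D_2\end{pmatrix},\qquad K:=B^TS_2^{-1}B .
\]
By (\ref{eq:diag}), $\|D_1\|\le3\kappa^{3/2}$. We test (H2) on a unit vector $u\in N$, and use $2+\kappa^2-X=S+\kappa^2-\delta$:
\[
1-3\kappa\le\kappa+\frac{\|D_1u\|^2}{\kappa^2-\delta}+u^TKu .
\]
It follows that
\begin{equation}\label{eq:Klow}
K\succeq1-C\kappa .
\end{equation}

For $|w|,|t|\le t_1$, we have $\|w-tD_2\|\le4\kappa^4$. The matrix $S_2+w-tD_2$ thus lies between $(1-4\kappa)S_2$ and $(1+4\kappa)S_2$, and is positive definite. Its Schur complement in $S+w-tD$ has the form
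\begin{equation}\label{eq:schur}
S_1+w-tD_1-t^2K(w,t),\qquad(1-C\kappa)K\preceq K(w,t)\preceq(1+C\kappa)K .
\end{equation}

\medskip\noindent\textbf{Step 3: the near eigenvalues.} By (\ref{eq:global}), the Schur complement (\ref{eq:schur}) is positive semidefinite for $w=(1+\delta)t^2$ and $|t|\le t_1$. Together with (\ref{eq:Klow}), this gives
\begin{equation}\label{eq:near}
S_1+Lt^2-tD_1\succeq0\qquad\text{for }|t|\le t_1,
\end{equation}
for some $L$ with $\kappa\le L\le C\kappa$. Averaging the Schur complements at $t=t_1$ and $t=-t_1$ instead, we find
\begin{equation}\label{eq:Kup}
K\preceq1+C\kappa+2t_1^{-2}S_1 .
\end{equation}

\medskip\noindent\textbf{Step 4: small angles.} Let $y=x+sd$ with $0\le s\le t_1/4$, and put
\[
w:=f(y)-2-\delta,\qquad w_E:=f_E(y)-2-\delta=\lmax\big((sD_1-S_1)_E\big).
\]
By (H1), $-2\delta\le w\le2s^2$, so $|w|\le t_1$. The matrix $S+w-sD=f(y)-A(y)$ is positive semidefinite and singular. So is its Schur complement, which means that
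\[
w=\lmax\big(sD_1-S_1+s^2K(w,s)\big).
\]
From (\ref{eq:Klow}) we obtain $w\ge w_E+(1-C\kappa)s^2$. From (\ref{eq:Kup}) we obtain
\[
w\le(1+C\kappa)s^2+\lmax\big(sD_1-(1-\eta)S_1\big),\qquad\eta:=3s^2/t_1^2\le1/4 .
\]
By (\ref{eq:near}), Lemma \ref{lem:exact} applies to $S_1$ and $D_1$ with the threshold $\theta+\delta$, because $32\delta\le\theta+\delta\le\kappa^9\le Lt_1^2$. It bounds the last eigenvalue by
\[
w_E+\eta(\theta+\delta)+21Ls^2\le w_E+C\kappa s^2 .
\]
Hence $|f(y)-f_E(y)-s^2|\le C\kappa s^2$. Since $V_x(y)=2(\sqrt{1+s^2}-1)=s^2(1+O(s^2))$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:random}

We use the following known results. Let $Z=M_0+\sum_i\xi_iM_i$, where the $M_i$ are deterministic symmetric $(q\times q)$-matrices and the $\xi_i$ are independent, centered, and of unit variance. Set
\[
\sigma^2:=\Big\|\sum_{i\ge1}M_i^2\Big\|,\qquad v^2:=\max_{\|M\|_F=1}\sum_{i\ge1}\Tr(M_iM)^2 .
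\]
Let $R:=0$ if the $\xi_i$ are Gaussian. Otherwise, let $R$ be an almost sure bound on $\max_i\|\xi_iM_i\|$. Let $\ell_i$ be the creation operators on the full Fock space, which satisfy $\ell_i^*\ell_i=1$ and $\ell_i^*\ell_j=0$ for $i\ne j$. Define
\[
Z_{\rm free}:=M_0\otimes1+\sum_iM_i\otimes(\ell_i+\ell_i^*).
\]
For $t\ge0$, with probability at least $1-2qe^{-t}$, the Hausdorff distance between the spectra of $Z$ and $Z_{\rm free}$ is at most
\begin{equation}\label{eq:spec}
C\big(\sqrt{\sigma v}\,(\ln q)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).
\end{equation}
If $M_0=0$ and $\mathrm{Cat}_p\le4^pp^{-3/2}$ denotes the $p$-th Catalan number, then for $p\geq1$,
\begin{equation}\label{eq:mom}
\big(\E\,q^{-1}\Tr Z^{2p}\big)^{1/2p}\le\sigma\,\mathrm{Cat}_p^{1/2p}+C\big(\sqrt{\sigma v}\,p^{3/4}+R^{1/3}\sigma^{2/3}p^{2/3}+Rp\big).
\end{equation}
For Gaussian variables, (\ref{eq:mom}) and one of the two inclusions behind (\ref{eq:spec}) are from \cite{BBvH}, and the other inclusion is from \cite{BCSvH}. The terms containing $R$ come from the comparison with the Gaussian case in \cite{BvH}.

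Condition (H2) is not linear in $X$ and $D$. Following the linearization idea of \cite{HT}, we encode it by
\[
Z_\tau(X,D):=\begin{pmatrix}2-\kappa^2\tau-X&\kappa D\\ \kappa D&X-2-\kappa^2\end{pmatrix}.
\]

\begin{lem}\label{lem:free}
Let $U_1,U_2$ be isometries of a Hilbert space with $U_1^*U_2=0$. Let $X=U_1+U_1^*$ and $D=U_2+U_2^*$. Then the largest point of the spectrum of $X$ is $2$. Moreover, for $0<\kappa<1$ and $\tau\le1-3\kappa$, the spectrum of $Z_\tau(X,D)$ does not meet $(-\kappa^3,\kappa^3)$.
\end{lem}

\begin{proof}
Fix a unit vector $u$. The vectors $e_j:=U_1^jU_2u$, $j\ge0$, are orthonormal. They satisfy $Xe_0=e_1$ and $Xe_j=e_{j-1}+e_{j+1}$ for $j\ge1$. Testing $X$ on $e_0+\dots+e_J$ with $J\to\infty$, and using $\|X\|\le2$, we get the first claim.

Put $g:=1-\kappa$, $z_0:=g+1/g\ge2+\kappa^2+\kappa^3$, and $w:=\sum_{j\ge0}g^{j+1}e_j$. Then $(z_0-X)w=e_0$ and $\|w\|^2\le1/\kappa$. Since $U_1U_1^*+U_2U_2^*\preceq1$, we also have
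\[
\langle u,Xu\rangle\le1+\|U_1^*u\|^2\le2-\|U_2^*u\|^2 .
\]
As $Du=e_0+U_2^*u$, it follows that
\begin{align*}
\langle Du,(z_0-X)^{-1}Du\rangle&\ge2\operatorname{Re}\langle w,Du\rangle-\langle w,(z_0-X)w\rangle\\
&\ge g-2\|w\|\,\|U_2^*u\|\\
&\ge1-2\kappa-\kappa^{-2}\langle u,(2-X)u\rangle .
\end{align*}
The inequality persists when $z_0$ is replaced by any $z\in(2,z_0]$.

Now let $|\lambda|<\kappa^3$ and $z:=2+\kappa^2+\lambda$. The lower right block of $Z_\tau-\lambda$ is the invertible operator $X-z$. Its Schur complement is
\[
2-X+\kappa^2D(z-X)^{-1}D-\kappa^2\tau-\lambda\ \succeq\ \kappa^2(1-2\kappa-\tau)-\lambda\ \succeq\ \kappa^3-\lambda .
\]
Hence $Z_\tau-\lambda$ is invertible.
\end{proof}

We now prove the theorem, with $\theta=\nu^{-\gamma/3}$ and $\kappa:=\theta^{1/10}$.

\medskip\noindent\textbf{Step 1: one pair of directions.} Fix orthonormal $x,d$ and $\tau\in[-1,1-3\kappa]$. Write $X=A(x)=\sum_i\xi_iM_i$ and $D=A(d)=\sum_i\xi_iM_i'$, where the $\xi_i$ are the standardized entries of $A_1,\dots,A_m$. Put $L_1:=\sum_iM_i\otimes\ell_i$ and $L_2:=\sum_iM_i'\otimes\ell_i$. Then
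\[
L_1^*L_1=\E X^2\otimes1,\qquad L_2^*L_2=\E D^2\otimes1,\qquad L_1^*L_2=\E[XD]\otimes1 .
\]
The matrices $\E A_j^2$ are diagonal. By (\ref{eq:rows}), they are within $\nu^{-1/4}$ of the identity. The row operator $L=(L_1,L_2)$ therefore satisfies $\|L^*L-1\|\le2\nu^{-1/4}$. The isometry $(U_1,U_2):=L(L^*L)^{-1/2}$ is thus within $C\nu^{-1/4}$ of $L$. Consequently, the free models of $X$ and $Z_\tau(X,D)$ are within $C\nu^{-1/4}$, in norm, of the operators in Lemma \ref{lem:free}.

For both $X$ and $Z_\tau(X,D)$, we have $\sigma\le C$ and $R\le C\nu^{-1/2}$. We also have $v\le C\nu^{-1/2}$, because the covariance of their entries splits into one block for each position $\{a,b\}$, and each block has trace at most $C/\nu$. Take $t=C'm\ln n$ with a large absolute constant $C'$. In both settings, the sum of (\ref{eq:spec}) and $C\nu^{-1/4}$ is at most $C\nu^{-\gamma/2}\ln n$. This is $o(\theta)$, since $\nu^{\gamma/6}\ge(\ln n)^{7/6}$.

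\medskip\noindent\textbf{Step 2: all pairs of directions.} The set of triples $(x,d,\tau)$ has an $n^{-3}$-net with at most $n^{Cm}$ points. If $C'$ is large, then with probability at least $1-n^{-m}/2$, at every point of the net,
\[
|f(x)-2|=o(\theta),\qquad\|Z_\tau(X,D)^{-1}\|\le2\kappa^{-3}.
\]
The first bound implies $\|A(y)\|\le3\|y\|$ for all $y$, by the usual net argument. We can thus pass from the net to all triples. We conclude that (H1) holds with $\delta=\theta/32$, and that every $Z_\tau(X,D)$ is invertible.

Let $\Gamma$ be the left-hand side of (H2). The Schur complement of the lower right block of $Z_\tau(X,D)$ is $\kappa^2(\Gamma-\tau)$. Hence $\Gamma$ has no eigenvalue in $[-1,1-3\kappa]$. By (H1), $\Gamma\succeq-\delta/\kappa^2\succeq-1$. So (H2) holds. Theorem \ref{thm:det} now gives $(\I_{\theta,\rho})$, since $C_0\nu^{-\gamma/30}\le\nu^{-\gamma/40}$ for large $n$.

\medskip\noindent\textbf{Step 3: the dimension.} Let $p:=\lfloor\theta^{-1/2}\rfloor$ and $\mu(x):=(n^{-1}\Tr A(x)^{2p})^{1/2p}$. For a unit vector $x$, Inequality (\ref{eq:mom}) and $\nu^{-1/6}\le\theta$ give $\E\mu(x)\le\mathrm{Cat}_p^{1/2p}(1+Cp\theta)$.

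As a function of the variables $\sqrt\nu\,(A_j)_{ab}$, the quantity $\mu(x)$ is convex and $\sqrt{2/\nu}$-Lipschitz. We apply Gaussian concentration in Setting 1 and Talagrand's inequality for convex functions in Setting 2 \cite{Led}. With probability at least $1-n^{-m}/2$, we get $\mu(x)\le\E\mu(x)+C\sqrt{m\ln n/\nu}$ on the whole net. Therefore $\mu(x)\le\mathrm{Cat}_p^{1/2p}(1+Cp\theta)$ on the whole sphere. As $p^2\theta\le1$,
\[
\dim E_\theta(x)\le\frac{n\,\mu(\hat x)^{2p}}{(2-\theta)^{2p}}\le Cnp^{-3/2}\le Cn\theta^{3/4}=Cn\nu^{-\gamma/4}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:goe}}\label{app:goe}

We need two estimates for a GOE matrix $X$. The first is due to Ledoux and Rider \cite{LR}:
\begin{equation}\label{eq:LR}
\mathbb P\big(\lmax(X)\le2-u\big)\le Ce^{-cn^2u^3}\qquad\text{for }0<u\le1 .
\end{equation}
We prove the second by a Birman--Schwinger argument in the tridiagonal model.

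\begin{lem}\label{lem:count}
Let $C\ln n\le k\le n$. With probability at least $1-e^{-ck^2}$, at most $2k$ eigenvalues of $X$ are larger than or equal to $2-c(k/n)^{2/3}$.
\end{lem}

\begin{proof}
The eigenvalues of $X$ have the same law as those of a symmetric tridiagonal matrix $J$ with independent entries $J_{ii}\sim N(0,2/n)$ and $J_{i,i+1}\sim\chi_{n-i}/\sqrt n$; see \cite{DE}. Put $H:=2-\E J$, $W:=J-\E J$, and $a_i:=\E J_{i,i+1}\in[0,1-i/(2n)]$. Then
\begin{align}
v^THv&=\sum_{i<n}\big[a_i(v_{i+1}-v_i)^2+(1-a_i)(v_i^2+v_{i+1}^2)\big]+v_1^2+v_n^2\notag\\
&\ge\frac14\sum_{i<n}(v_{i+1}-v_i)^2+\frac14\sum_i\frac in\,v_i^2 .\label{eq:H}
\end{align}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $b=\lceil(n/k)^{1/3}\rceil$, the last one possibly shorter. Suppose that $v$ has mean zero on each of the first $k$ blocks. The discrete Poincar\'e inequality gives
\[
\|v\|^2\le b^2\sum_{i<n}(v_{i+1}-v_i)^2+\frac n{kb}\sum_i\frac in\,v_i^2 .
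\]
Thus $v^THv\ge3u\|v\|^2$ on a subspace of codimension at most $k$, where $u:=c(k/n)^{2/3}$.

Assume that more than $2k$ eigenvalues of $J$ are at least $2-u$. Then, on a subspace of dimension larger than $k$,
\[
v^TWv\ge v^T(H-u)v\ge\tfrac12v^T(H+u)v .
\]
With $G:=(H+u)^{-1}$, this implies $\Phi:=\|G^{1/2}WG^{1/2}\|_F\ge\sqrt k/2$.

We next bound the mean of $\Phi$. Let $\omega_i:=u+i/n$. Choose an interval $\mathcal J\ni i$ of $l=\lceil\omega_i^{-1/2}\rceil$ indices, all at least $i/2$. By (\ref{eq:H}),
\[
v_i^2\le\frac2l\sum_{j\in\mathcal J}v_j^2+2l\sum_{j<n}(v_{j+1}-v_j)^2\le C\omega_i^{-1/2}\,v^T(H+u)v .
\]
This means that $G_{ii}\le C\omega_i^{-1/2}$. The entries of $W$ on and above the diagonal are independent and centered, with variances at most $2/n$. Hence $\E\Phi^2\le Cn^{-1}\sum_iG_{ii}^2\le C\ln n$.

Finally, we bound the Lipschitz constant of $\Phi$. Let $W'=\sum_iw_ie_ie_{i+r}^T$ be supported on a single diagonal. Schur's test and the Cauchy--Schwarz inequality give
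\begin{align*}
\|G^{1/2}W'G^{1/2}\|_F^2&=\sum_{i,j}w_iw_jG_{ij}G_{i+r,j+r}\\
&\le\|w\|^2\max_i(G^2)_{ii}\le Cu^{-3/2}\|w\|^2 ,
\end{align*}
where we used $G^2\preceq G/u$. A $\chi$ variable is the norm of a standard Gaussian vector. So $\Phi$ is a function of standard Gaussian variables with squared Lipschitz constant at most $C/(nu^{3/2})\le C/k$. Gaussian concentration yields $\mathbb P(\Phi\ge\sqrt k/2)\le e^{-ck^2}$.
\end{proof}

We apply Theorem \ref{thm:main} with $\nu=n/2$ and with $\gamma/2$ in place of $\gamma$. On its event, $(\I_{\Theta,\rho_0})$ holds with $\Theta=(n/2)^{-\gamma/6}$ and $\rho_0=(n/2)^{-\gamma/80}$. For large $n$, we have $\theta\le\Theta$, $\rho_0\le\rho/2$, and $\sqrt\Theta=o(\rho)$. To obtain $(\I_{\theta,\rho})$, it suffices to show that $E_\theta(x)\neq\{0\}$ and
\begin{equation}\label{eq:goal}
0\le f_{E_\Theta(x)}(y)-f_{E_\theta(x)}(y)\le\tfrac\rho2V_x(y).
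\end{equation}
The first inequality is clear. Put $u_i:=\min\{2^i\theta,\Theta\}$ for $0\le i\le I$, where $I$ is the first index with $u_I=\Theta$.

\medskip\noindent\textbf{Step 1: uniform estimates.} We claim that, outside a further event of probability $n^{-m}$, all orthonormal $x,d$ and all $i$ satisfy
\begin{equation}\label{eq:unif}
\begin{gathered}
f(x)\ge2-\theta/2,\qquad\dim E_{u_i}(x)\le Cnu_i^{3/2},\\
b_i:=\big\|A(d)_{E_{u_i}(x)}\big\|\le C\sqrt{u_i^{3/2}+m\ln n/n}\,.
\end{gathered}
\end{equation}
Let $\bar x$ be a point of an $n^{-3}$-net of the sphere with at most $n^{Cm}$ points. Recall that $n\theta^{3/2}\ge\sqrt m\ln n$. By (\ref{eq:LR}) and Lemma \ref{lem:count}, each of the bounds
\[
f(\bar x)\ge2-\theta/4,\qquad\dim E_{2u_i}(\bar x)\le Cnu_i^{3/2}
\]
fails with probability at most $Ce^{-cm\ln^2n}$.

The family $(A(d))_{d\perp\bar x}$ is independent of $A(\bar x)$. For fixed unit vectors $v$ and $d$, the variable $v^TA(d)v$ has the law $N(0,2/n)$. We condition on $A(\bar x)$ and take a union bound over nets of constant mesh for $v\in E_{2u_i}(\bar x)$ and $d\perp\bar x$. For any fixed $C'$, this gives
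\[
\max_{d\perp\bar x,\ \|d\|=1}\big\|A(d)_{E_{2u_i}(\bar x)}\big\|\le C\sqrt{\big(\dim E_{2u_i}(\bar x)+m\ln n\big)/n}
\]
with probability at least $1-n^{-C'm}$. We can thus take a union bound over $\bar x$ and $i$.

Now let $x$ be a unit vector with $\|x-\bar x\|\le n^{-3}$, so that $\|A(x)-A(\bar x)\|\le3n^{-3}$. Weyl's inequality gives the first two bounds in (\ref{eq:unif}). By the Davis--Kahan theorem, every unit vector of $E_{u_i}(x)$ is within $3n^{-3}/u_i\le3n^{-2}$ of $E_{2u_i}(\bar x)$. Also, every unit vector $d\perp x$ is within $n^{-3}$ of $\bar x^\perp$. The third bound follows.

The case $i=0$ of (\ref{eq:unif}) proves that $E_\theta(x)$ is nonzero and has the asserted dimension. Summing two geometric series, we also obtain
\[
\beta:=\sum_{i=0}^I\frac{b_i}{\sqrt{u_i}}\le C\Big(\Theta^{1/4}+\sqrt{\frac{m\ln n}{n\theta}}\Big)\le\frac{\sqrt\rho}4 ,
\]
provided that $C_1$ and $n$ are large.

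\medskip\noindent\textbf{Step 2: proof of (\ref{eq:goal}).} Let $\|x\|=1$. Suppose first that $y$ is a unit vector at an angle $\varphi\ge\pi/4$ from $x$. By (\ref{eq:coarse}), applied with $\Theta$, both values in (\ref{eq:goal}) equal $2\cos\varphi+O(\sqrt\Theta)$. Since $V_x(y)\ge1/2$, Inequality (\ref{eq:goal}) follows.

Otherwise, we may take $y=x+sd$ with a unit vector $d\perp x$ and $0\le s\le1$. Then $V_x(y)\ge s^2/2$. Put $S:=f(x)-A(x)$, $D:=A(d)$, and $w:=f_{E_\theta(x)}(y)-f(x)$. Testing on a leading eigenvector of $A(x)$, we see that $w\ge-sb_0$.

Let $v$ be a unit vector of $E_\Theta(x)$. Denote by $v_i$ its projection on $E_{u_i}(x)$, and set $g:=(v-v_0)^TS(v-v_0)$. Since $f(x)\ge2-\theta/2$,
\[
\|v_i-v_{i-1}\|^2\le4g/u_i,\qquad\|v-v_0\|^2\le\min\{1,2g/\theta\}\le\sqrt{2g/\theta}\,.
\]
Therefore
\begin{align*}
v^T(sD-S)v&=v_0^T(sD-S)v_0-g+s\sum_{i=1}^I(v_i-v_{i-1})^TD(v_i+v_{i-1})\\
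&\le w+sb_0\|v-v_0\|^2-g+4s\sqrt g\sum_{i=1}^I\frac{b_i}{\sqrt{u_i}}\\
&\le w-g+4s\beta\sqrt g\ \le\ w+4\beta^2s^2 .
\end{align*}
We maximize over $v$ and use $4\beta^2s^2\le\rho s^2/4\le\rho V_x(y)/2$. This proves (\ref{eq:goal}). \qed

\end{document}
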